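# Deciding Which Regular Tasks Transformer Encoders Can Solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task usually constrains a network only on well-formed inputs. We model a task as a pair of languages, one to be accepted and one to be rejected, and ask whether any transformer encoder solves it. We use the encoders of Chiang, Cholak and Pillay, which have rational frequencies and no masking, and allow any size and any real weights. The question is decidable for regular tasks, and undecidable once one of the two languages may be context-free. In both cases, real-valued encoders, fixed-precision encoders and the logic $\mathsf{FOC}[+;\mathsf{MOD}]$ solve the same tasks. The choice of frequencies, however, can encode arbitrary Diophantine conditions: for every system of polynomial equations, there is a regular task that is solvable with period $m$ exactly when the system has no solution modulo $m$.

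## 1 Introduction

The expressivity of a neural network is usually measured by the languages it recognizes. This requires a correct answer on every string, so a network can fail merely because it cannot check that its input is well formed. A *task* only specifies a set $L^+$ of strings to accept and a set $L^-$ of strings to reject.

Chiang et al. (2023) study transformer encoders whose sinusoidal positional encodings may have any rational frequencies. They place a counting logic, $\mathsf{FOC}[+;\mathsf{MOD}]$, between fixed-precision and real-valued encoders. Real-valued encoders have since been shown to go beyond linear counting, and even emptiness of their languages is undecidable (Sälzer et al., 2025). Section 7 reviews other work.

We ask a different question: *given automata for $L^+$ and $L^-$, can one tell whether some encoder solves the task, and which frequencies it needs?* We prove four results.

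- On context-free tasks, real-valued encoders, fixed-precision encoders and $\mathsf{FOC}[+;\mathsf{MOD}]$ have the same power (Theorem 1).
- The periods that solve a regular task can be exactly the moduli at which any prescribed polynomial system has no solution (Theorem 2). For example, there is a task that a prime period $p$ solves iff $p\equiv3\pmod 4$. There are also solvable tasks with $O(n^2)$ states that need a frequency with denominator above $2^{2^n}$.
- Solvability is undecidable when $L^+$ is context-free and $L^-$ is regular (Theorem 5).
- Solvability of regular tasks is nevertheless decidable (Theorem 6).

The algorithm ends in Ax's decision procedure for polynomial congruences modulo all integers. By Theorem 2, any algorithm for our problem also solves Ax's. None of the results assumes a bound on size, weights or precision, or a margin of acceptance.

## 2 Preliminaries

Let $\mathbb N=\{0,1,\dots\}$, $\mathbb Z_m=\mathbb Z/m\mathbb Z$, $R=\mathbb Z[z,z^{-1}]$ and $R_m=R/(z^m-1)$.

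The *profile* of $w=w_1\cdots w_n\in\Sigma^*$ modulo $m$ is the vector $\Psi_m(w)\in\mathbb N^{\Sigma\times\mathbb Z_m}$ whose entry $(a,r)$ counts the positions $p$ with $w_p=a$ and $p-1\equiv r\pmod m$.

A subset of $\mathbb N^D$ is *linear* if it has the form $a+\mathbb NP$ with $P\subseteq\mathbb N^D$ finite, and *semilinear* if it is a finite union of linear sets. A set is *polyhedral* if it is defined by a Boolean combination of linear inequalities with integer coefficients.

Besides textbook algebra, we use three theorems.

- **Parikh (1966).** The letter-count vectors of a context-free language form an effectively computable semilinear set. Marking each letter with its residue shows that the same holds for $\Psi_m(L)$.
- **Wilkie (1996).** Every subset of $\mathbb R$ that is definable with parameters in $\mathbb R_{\exp}=(\mathbb R,+,\times,<,\exp)$ is a finite union of points and intervals.
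- **Ax (1967; 1968).** It is decidable whether a finite system of polynomial equations over $\mathbb Z$ has a solution modulo every $m\ge1$. Derakhshan and Macintyre (2023) prove a more general statement.

## 3 Transformers and Logic

### 3.1 Classifiers

We follow Chiang et al. (2023). A *transformer classifier* puts a symbol CLS at position 0. The input vector at position $p$ is a word embedding plus a vector with components $\sin2\pi\xi_ip$ and $\cos2\pi\xi_ip$, where the *frequencies* $\xi_i$ are rational.

Each layer applies multi-head attention and then a position-wise ReLU feed-forward network (FFN), both with residual connections. On activations $A_0,\dots,A_n$, a head returns at position $q$
$$\frac{\frac1{n+1}\sum_{p=0}^n\exp(s_{qp})\,VA_p}{\frac1{n+1}\sum_{p=0}^n\exp(s_{qp})},\tag{1}$$
where $s_{qp}$ is bilinear in $A_q$ and $A_p$. The string is accepted if a sigmoid output unit at CLS gives at least $\frac12$. Layer normalization is optional. The classifier *has period* $m$ if every $m\xi_i$ is an integer. Thus every classifier has a period, and multiples of a period are periods.

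A *real-valued* classifier computes exactly. A *fixed-precision* classifier uses a finite range of multiples of $2^{-s}$ and rounds after each operation, with each average in (1) counting as one operation. Chiang et al. leave the direction of rounding open, and we round down.

### 3.2 Logic

The logic $\mathsf{FOC}[+;\mathsf{MOD}]$ has predicates $Q_a(p)$ for $w_p=a$ and $\mathsf{MOD}^r_m(p)$ for $p\equiv r\pmod m$. It has counting quantifiers $\exists^{=x}p$, and linear arithmetic over rational-valued count variables. It cannot compare positions. A sentence *has period* $m$ if all its moduli divide $m$.

We need two facts from Chiang et al. (2023).

1. By their normal form (their Theorem 1), which introduces no new moduli, the sentences with period $m$ define exactly the languages $\Psi_m^{-1}(S)$ with $S$ polyhedral.
2. Each such language is recognized by a real-valued classifier (their Theorem 5), and the classifier they construct has period $m$.

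## 4 Tasks

### 4.1 Definition

**Definition 1.** A *task* is a pair of languages $(L^+,L^-)$. It is *regular* or *context-free* if both languages are. A classifier or sentence *solves* the task if it accepts all of $L^+$ and none of $L^-$.

**Definition 2.** Sets $A,B\subseteq\mathbb N^D$ *alternate* if there are $\alpha,g\in\mathbb N^D$ and an integer $K\ge1$ such that, for all $j\in\mathbb N$,
$$\alpha+jKg\in A\qquad\text{and}\qquad\alpha+(jK+1)g\in B.$$
We allow $g=0$, so sets that intersect alternate.

### 4.2 Example

Let $L^+=(0\cup110)^*$ and $L^-=(0\cup110)^*1$. Both languages are star-free. A sentence with period 2 solves the task by checking that odd and even positions hold equally many 1s.

For odd $m$, let $g$ count one 1 and $N$ zeros in each residue class, with $N$ large. We obtain $2g$ as a profile in $L^+$ by starting a block $110$ at each residue. We obtain $g$ as a profile in $L^-$ by starting blocks at residues $0,2,\dots,m-3$. Concatenating these strings shows that the profiles alternate. By the next theorem, no classifier with odd period solves this task.

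### 4.3 Independence of precision

**Theorem 1.** *For a context-free task and $m\ge1$, the following are equivalent.*

1. *A real-valued classifier with period $m$ solves it.*
2. *A sentence of $\mathsf{FOC}[+;\mathsf{MOD}]$ with period $m$ solves it.*
3. *A fixed-precision classifier with period $m$ solves it.*
4. *$\Psi_m(L^+)$ and $\Psi_m(L^-)$ do not alternate.*

*In (3), two layers with uniform attention and frequencies $0$ and $1/m$ suffice.*

*Proof.* See Appendix A. ∎

We call such a task *solvable with period $m$*, and we call it *solvable* if this holds for some $m$.

## 5 From Congruences to Tasks

This section shows how complicated the set of successful periods can be.

**Theorem 2.** *Given a system of polynomial equations over $\mathbb Z$, written as arithmetic circuits, one can construct in polynomial time deterministic automata for disjoint languages $L^+,L^-$ with the following property. For every $m\ge1$, the task $(L^+,L^-)$ is solvable with period $m$ iff the system has no solution modulo $m$.*

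### 5.1 Cyclic systems

**Definition 3.** A *cyclic system* has finitely many unknowns. Some of them, including a distinguished unknown $O$, are declared *monomial*. Its constraints are of two kinds:

- *linear constraints* $\sum_Xf_XX=\sum_Xg_XX$, with $f_X,g_X\in\mathbb N[z]$;
- *dilations* $Y(z)=X(z^{-k})$, with $k\ge1$.

A *solution modulo $m$* assigns to each unknown an element of $R_m$ with nonnegative coefficients, so that the constraints hold, each monomial unknown is a power of $z$, and $O=1$.

**Lemma 3.** *From a cyclic system one can construct a context-free language $L^+$ and a disjoint regular language $L^-$ such that, for every $m$:*

- *if the system has a solution modulo $m$, then $\Psi_m(L^+)$ and $\Psi_m(L^-)$ intersect;*
- *otherwise, the task is solvable with period $m$.*

*If there are no dilations, then $L^+$ is also regular.*

*Proof.* Expand the coefficients into sums of powers of $z$. By introducing copies $X'=X$, we may assume that each unknown occurs at most once in each linear constraint, with a coefficient $z^e$. We may also assume that $X,Y,O$ are distinct in each dilation, and that $O$ occurs in some linear constraint. Number the constraints $1,\dots,J$, let $E$ exceed every exponent $e$, and put $o_j=jE$.

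*Construction.* The alphabet contains a blank $0$, a marker for each unknown, and letters $a_j,b_j,\#_j$ for each $j$. Each unknown $X$ has two *tiles* $T_X^+$ and $T_X^-$. These are strings of length $(J+1)E$ with the marker of $X$ at offset 0. They are blank elsewhere, with the following exceptions.

- If $z^eX$ is on the left of linear constraint $j$, then $T_X^+$ has $a_j$ at offset $o_j+e$. If it is on the right, then $T_X^-$ does.
- If constraint $j$ is $Y(z)=X(z^{-k})$, then $T_X^-,T_Y^-,T_O^-$ have $a_j,b_j,\#_j$, respectively, at offset $o_j$.

Let $M_1,\dots,M_l$ be the monomial unknowns other than $O$, and put
$$K^\pm=T_O^\pm\Bigl(0\cup\bigcup_{X\text{ not monomial}}T_X^\pm\Bigr)^*\,T_{M_1}^\pm0^*\cdots T_{M_l}^\pm0^*.$$
For each dilation $j$, let $B_j$ be generated by the grammar
$$S\to a_j\,S\,0^{k-1}b_j\ \mid\ 0\,S\,0^k\ \mid\ \#_j.$$
Let $L^-=K^-$, and let $L^+$ be $K^+$ followed by $B_j0^*$ for each dilation $j$ in turn. These languages are disjoint because $T_O^+\ne T_O^-$.

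For a string $w$ and a letter $a$, write $[a]=\sum_{p:w_p=a}z^{p-1}\in R_m$, and write $[X]$ when $a$ is the marker of $X$. The coefficients of these polynomials are the entries of $\Psi_m(w)$.

*Suppose there is no solution.* Every string in $L^+$ satisfies the following conditions.

- For each linear constraint $j$, we have $[a_j]=z^{o_j}\sum_Xf_X[X]$.
- For each dilation $j$, there is $c\in\mathbb Z_m$ such that $[\#_j]=z^c$ and the substitution $z\mapsto z^{-k}$ takes $z^{-c}[a_j]$ to $z^{-c}[b_j]$.

These conditions are polyhedral in the profile. A string in $L^-$ has $[a_j]=z^{o_j}\sum_Xg_X[X]$ for each linear constraint. For each dilation it has $[a_j]=z^{o_j}[X]$, $[b_j]=z^{o_j}[Y]$ and $[\#_j]=z^{o_j}$. If it also satisfied the conditions above, its marker polynomials would form a solution. So the conditions solve the task.

*Suppose there is a solution.* Blanks allow each tile after the first to start at any residue. Hence some $v\in K^-$ has the solution as its marker polynomials. Replace each tile of $v$ by its $+$ version to get a string in $K^+$.

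For each dilation $j$, append blanks and a string of $B_j$ so that $[\#_j]=z^{o_j}$. Place the letters $a_j$ at distinct distances $i$ to the left of $\#_j$, chosen so that $\sum z^{-i}=X$ in $R_m$. Then $[a_j]=z^{o_j}X$ and $[b_j]=z^{o_j}\sum z^{ki}=z^{o_j}Y$.

Call the resulting string $u\in L^+$, and pad $v$ with blanks to the length of $u$. Since the constraints hold, every non-blank letter has the same polynomial in $u$ and $v$. Since the lengths agree, so does the blank. ∎

### 5.2 Arithmetic

We represent a residue $t$ by $z^t$. Dong (2024) does arithmetic on integer exponents using divisibility by powers of $z-1$. We use a variant of this encoding that is exact modulo every $m$.

*Proof of Theorem 2.* Introducing a variable for each gate, we may assume that every equation has the form $u=1$, $u=s+t$ or $u=st$. Variables may repeat, so $u=0$ becomes $u=u+u$. Give each variable $t$ a monomial unknown, written $z^t$.

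Put $\varepsilon=z-1$. For $c\in\mathbb Z$ and $h\ge1$, we claim that
$$c\,\varepsilon^h\in\varepsilon^{h+1}R_m\iff m\mid c.\tag{2}$$
Write $z^m-1=\varepsilon\varphi$, so that $\varphi(1)=m$. If $c\varepsilon^h=\varepsilon^{h+1}f+\varepsilon\varphi g$ in $\mathbb Z[z]$, then $\varepsilon^{h-1}$ divides $g$. Dividing by $\varepsilon^h$ and setting $z=1$ gives $m\mid c$. Conversely, $\varepsilon^h\varphi$ is zero in $R_m$ and is congruent to $m\varepsilon^h$ modulo $\varepsilon^{h+1}$. This proves (2).

Express $u=1$ by $z^u=zO$. Since $z^t\equiv1+t\varepsilon\pmod{\varepsilon^2}$, (2) shows that $u\equiv s+t\pmod m$ iff
$$z^u-z^s-z^t+1\in\varepsilon^2R_m.$$
For $u=st$, add a variable $v=s+t$ and require
$$z^v-z^s-z^t+1-\varepsilon(z^u-1)\in\varepsilon^3R_m.$$
The left side equals $(z^s-1)(z^t-1)-\varepsilon(z^u-1)$, which is $(st-u)\varepsilon^2$ modulo $\varepsilon^3$. By (2), the requirement says that $u\equiv st\pmod m$.

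Finally, write each condition $f\in\varepsilon^hR_m$ as $f=\varepsilon^h(U-U')$ with fresh unknowns $U,U'$. Multiply constant terms by $O$ and move negative terms to the other side. This gives a cyclic system without dilations, to which Lemma 3 applies.

For $n$ equations there are $O(n)$ tiles, each of length $O(n)$ and identified by its first letter. So $L^+$ and $L^-$ have deterministic automata with $O(n^2)$ states. ∎

### 5.3 The frequencies that a task needs

**Corollary 4.**

1. *There is a regular task that is solvable with a prime period $p$ iff $p\equiv3\pmod4$.*
2. *For each $n$ there is a solvable regular task with $O(n^2)$ states such that every classifier solving it has a frequency whose reduced denominator is divisible by $2^{2^n+1}$.*

*Proof.* For (1), use $x^2+1=0$.

For (2), use $x_0=2$, $x_{i+1}=x_i^2$ for $i<n$, and $x_n(2y-1)=0$. This system has a solution modulo every odd number, and has one modulo $2^k$ iff $k\le2^n$. So the successful periods are exactly the multiples of $2^{2^n+1}$. Now note that the least common multiple of a classifier's denominators is one of its periods. ∎

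### 5.4 Context-free tasks

**Theorem 5.** *It is undecidable whether a task with context-free $L^+$ and regular $L^-$ is solvable, even when the two languages are disjoint.*

*Proof.* We reduce from halting of a deterministic two-counter machine started in state $q_0$ with empty counters (Minsky, 1967). In the style of Conway (1972), encode counter values $a,b$ as $2^a3^b$, and instructions as rules
$$(q,\alpha i+\beta)\to(q',\gamma i+\delta),\qquad i\in\mathbb Z.$$
For the counter with prime $\pi\in\{2,3\}$, the rules are:

- increment: $(q,i)\to(q',\pi i)$;
- decrement: $(q,\pi i)\to(q',i)$;
- successful zero test: $(q,\pi i+\beta)\to(q',\pi i+\beta)$ for $1\le\beta<\pi$.

The halting state has no rules. Reducing modulo $m$ gives a finite directed graph $\Gamma_m$ with start vertex $(q_0,1)$.

If the machine runs forever, every $\Gamma_m$ has an infinite path from the start. Suppose instead that it halts, with both counters always below $N$, and take $m=6^N$. If $\gcd(x,m)=2^a3^b$ with $a,b<N$, then every integer congruent to $x$ has exactly $a$ factors of 2 and $b$ factors of 3. By induction, the $j$-th vertex $(q,x)$ on any path from the start records the machine's $j$-th state in $q$ and its counters in $\gcd(x,m)$. So $\Gamma_m$ has no infinite path from the start.

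Such an infinite path exists iff the edges have weights in $\mathbb N$ satisfying, at every vertex $v$,
$$2\,\mathrm{out}(v)\ge\mathrm{in}(v)+\mathbb I[v\text{ is the start}].\tag{3}$$
Here $\mathrm{out}$ and $\mathrm{in}$ are total weights, and $\mathbb I$ is the indicator. Given (3), we can follow edges of positive weight forever. Given an infinite path, we stop at its first repeated vertex and give each edge used weight 1.

Introduce an unknown $X_r$ for each rule $r$, whose coefficient of $z^{-i}$ is the weight of the edge with parameter $i\in\mathbb Z_m$. With slack unknowns $U_q$, (3) says that for each state $q$,
$$2\sum_{r\text{ from }q}z^{\beta_r}X_r(z^{-\alpha_r})=\sum_{r\text{ to }q}z^{\delta_r}X_r(z^{-\gamma_r})+\mathbb I[q=q_0]\,zO+U_q.$$
Naming the dilated terms by fresh unknowns gives a cyclic system. By Lemma 3, its task is solvable iff the machine halts. ∎

## 6 From Tasks to Congruences

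We now show that polynomial congruences account for all the difficulty of regular tasks.

**Theorem 6.** *Given finite automata for $L^+$ and $L^-$, it is decidable whether some transformer classifier solves $(L^+,L^-)$. If one does, a solving sentence and a solving fixed-precision classifier can be computed.*

A solution can be found by search when it exists. The work lies in giving every unsolvable task a finite certificate that covers all periods at once.

### 6.1 Covers and pumps

Let $N=(N^+,N^-)$ be a pair of automata with disjoint state sets, no $\epsilon$-transitions, and one initial state each. We view $N$ as one graph with two *sides*. It is *$d$-graded* if its states have grades in $\mathbb Z_d$, the initial states have grade 0, and each edge raises the grade by 1. Every pair is 1-graded.

For $d\mid m$, the *cover* $N_m$ has a state $(q,r)$ for each $r\in\mathbb Z_m$ congruent modulo $d$ to the grade of $q$. An edge $q\to q'$ lifts to the edges $(q,r)\to(q',r+1)$, with the same label. The cover is $m$-graded, and each run lifts uniquely, starting from grade 0.

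For a rational edge weighting $x$ of an $m$-graded pair, let $\Psi^\pm(x)_{a,r}$ be the total weight of the $a$-edges leaving grade $r$ on side $\pm$. If $x$ counts the edges of a pair of runs, these vectors are the profiles of the two strings read.

A weighting is *balanced* if $\Psi^+(x)=\Psi^-(x)$, and a *circulation* if inflow equals outflow at every state. A *pump* is a nonnegative balanced circulation.

Pumps remain pumps when projected from a cover (by summing over lifts) or lifted to a cover (by copying weights). Each connected component of the support of a pump is strongly connected.

### 6.2 Certificates

A *chain* is an automaton made of disjoint strongly connected *blocks* $H_0,\dots,H_k$, with a single edge, called a *bridge*, from each $H_{i-1}$ to $H_i$. A block may be one state with no edges. The initial state is in $H_0$, and the only accepting state is in $H_k$.

**Definition 4.** A *certificate* for $(L^+,L^-)$ is a $d$-graded pair of chains $C$, for some $d$, with the following properties.

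- **(C1)** $C^\pm$ accepts a subset of $L^\pm$.
- **(C2)** Every block with edges has a closed walk of length $d$.
- **(C3)** Some pump on $C$ is positive on all edges of all blocks.
- **(C4)** For every $m$, the cover $C_{dm}$ has an integer weighting $x$ and a rational weighting $c$ such that:
  - on each side, $x$ is a unit flow from the initial state to a lift of the accepting state;
  - $x$ is 1 on one lift of each bridge and 0 on its other lifts;
  - $c$ is a balanced circulation that vanishes on the lifts of bridges;
  - $\Psi^-(x)-\Psi^+(x)=\Psi^+(c)$.

In (C4), weights inside blocks may be negative. This is what makes the condition purely algebraic.

**Lemma 7.** *A regular task is unsolvable iff it has a certificate.*

*Proof.* See Appendix B. ∎

### 6.3 Checking a certificate

Let $A$ be a finitely presented $R$-module and let $b_1,\dots,b_k\in A$. Call the equation $\sum_iz^{t_i}b_i=0$ *locally solvable* if, for every $m$, there are integers $t_i$ with $\sum_iz^{t_i}b_i\in(z^m-1)A$.

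**Proposition 8.** *Local solvability is decidable.*

*Proof.* See Appendix C. ∎

**Lemma 9.** *It is decidable whether a graded pair of chains is a certificate for a given regular task.*

*Proof.* Condition (C1) is an inclusion of regular languages, (C2) is a finite check, and (C3) is a linear program. It remains to decide (C4).

An edge $e$ leaving grade $r\in\{0,\dots,d-1\}$ has lifts leaving the grades $r+dt$, for $t\in\mathbb Z_m$. Record their weights as the coefficients of $z^t$ in a polynomial $x_e\in R_m$, and do likewise for $c$.

Outflows and the vectors $\Psi^\pm$ are then sums of these polynomials. So are inflows, with a factor $z$ at states of grade 0. Each bridge and each accepting state contributes an unknown power of $z$. Thus (C4) asks whether, for every $m$, a system
$$Fx+Gc=b_0+\sum_{i=1}^kz^{t_i}b_i\tag{4}$$
has a solution with $x$ over $R_m$, $c$ over $\mathbb Q\otimes R_m$, and integers $t_i$. The matrices $F,G$ and vectors $b_i$ have entries in $R$ and do not depend on $m$. Let $D$ be the number of rows.

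To eliminate $c$, compute a Smith normal form $PGP'$ over $\mathbb Q[z,z^{-1}]$, scaling $P$ to have entries in $R$. Let $\delta_1,\dots,\delta_D$ be its diagonal, padded with zeros. Choose $m_0$ divisible by the order of every root of unity that is a root of some nonzero $\delta_j$. If $\delta_j\ne0$, let $g_j\in\mathbb Z[z]$ be the monic divisor of $z^{m_0}-1$ that is its gcd with $\delta_j$. Otherwise let $g_j=0$.

Suppose $m_0\mid m$. A vector $v\in R^D$ has the form $Gc$ modulo $z^m-1$ iff each $(Pv)_j$ lies in the ideal $(\delta_j,z^m-1)$ of $\mathbb Q[z,z^{-1}]$. This ideal is generated by $g_j$, or by $z^m-1$ if $\delta_j=0$. By Gauss's lemma, the condition is equivalent to $(Pv)_j\in g_jR+(z^m-1)R$. Put
$$A=R^D\Big/\Bigl(\operatorname{im}PF+\bigoplus_jg_jR\Bigr).$$
Then (4) has a solution at $m$ iff $Pb_0+\sum_iz^{t_i}Pb_i\in(z^m-1)A$ for some integers $t_i$.

Both conditions pass from $m$ to its divisors, so restricting to multiples of $m_0$ loses nothing. Since $z$ is a unit, we may also give $Pb_0$ an unknown factor $z^{t_0}$. Proposition 8 now applies. ∎

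### 6.4 The algorithm

*Proof of Theorem 6.* Run two searches in parallel.

The first enumerates periods $m$ and polyhedral sets $S$. It uses Parikh's theorem and Presburger arithmetic to test whether $S$ contains $\Psi_m(L^+)$ and avoids $\Psi_m(L^-)$. The second enumerates graded pairs of chains and tests them by Lemma 9.

By Theorem 1 and Lemma 7, exactly one search succeeds. If it is the first, $S$ yields a sentence, and Appendix A yields a classifier. ∎

## 7 Related Work

### 7.1 Transformers

Exact logical characterizations are known for several masked fixed-precision models, including those of Yang et al. (2025) and, with periodic encodings, Jerad et al. (2026). Testing an inequality by rounding an average down, as in Appendix A, follows the former.

Sälzer et al. (2025) show that encoders without positional encodings recognize all semialgebraic counting properties, and that the average-hard-attention version cannot recognize PARITY. Our alternation argument is of the same kind as their PARITY bound. The use of Wilkie's theorem for neural networks goes back to Macintyre and Sontag (1993).

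The undecidability results of Sälzer et al. (2025) and Yang et al. (2026) concern the behavior of a given network or program. Theorems 5 and 6 concern whether a suitable network exists. We know of no earlier result on this problem for the present model or logic.

### 7.2 Separation

In automata theory, solvability of a task is called *separability*. Place et al. (2018) add modular predicates to first-order fragments with order and successor. Zetzsche (2018) shows that separability by $\mathcal B\Sigma_1[<,\mathsf{MOD}]$ is decidable for regular languages and undecidable for second-order pushdown languages. These logics define only regular languages and have no unbounded counting.

Choffrut and Grigorieff (2006) and Rojas Collins et al. (2024) separate semilinear sets by recognizable sets. Our proofs share their idea of isolating the directions in which both sets can grow. Their dimension is given with the input, whereas ours grows with the unknown period. Making a signed flow positive by adding a pump is an idea from Kosaraju's (1982) reachability algorithm.

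### 7.3 Equations

Dong (2024) proves that it is undecidable whether $\sum_iz^{t_i}b_i=0$ has an integer solution in a finitely presented $R$-module. Proposition 8 shows that the local version is decidable. Its number-theoretic step is a one-base form of Skolem's exponential local–global principle. See Bartolomé et al. (2013) for a related rank-one result.

## 8 Discussion

### 8.1 Transformer variants

The impossibility proofs of Section 5 produce two strings with equal profiles. They therefore apply to any classifier whose output depends only on the profile, whatever its activation functions.

The first part of Appendix A also covers rotary encodings with rational frequencies, and all activation functions definable in $\mathbb R_{\exp}$. Adding these features does not change which context-free tasks are solvable.

Causal masking and irrational frequencies make the output depend on more than the profile. Our results do not cover them.

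### 8.2 Next steps

Our algorithm comes with no explicit bound on its running time. It implies a computable upper bound on the least period of a solvable regular task, and Corollary 4 gives a lower bound of $2^{2^{\Omega(\sqrt s)}}$ for $s$ states. We do not know whether there is an elementary upper bound.

## References

- Ax, J. (1967). Solving Diophantine problems modulo every prime. *Annals of Mathematics* 85.
- Ax, J. (1968). The elementary theory of finite fields. *Annals of Mathematics* 88.
- Bartolomé, B., Bilu, Y., and Luca, F. (2013). On the exponential local-global principle. *Acta Arithmetica* 159.
- Chiang, D., Cholak, P., and Pillay, A. (2023). Tighter bounds on the expressivity of transformer encoders. *ICML*.
- Choffrut, C., and Grigorieff, S. (2006). Separability of rational relations in $A^*\times\mathbb N^m$ by recognizable relations is decidable. *Information Processing Letters* 99.
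- Conway, J. H. (1972). Unpredictable iterations. *Proceedings of the Number Theory Conference*, Boulder.
- Derakhshan, J., and Macintyre, A. (2023). Decidability of the class of all the rings $\mathbb Z/m\mathbb Z$: a problem of Ax. *Forum of Mathematics, Sigma* 11.
- Dong, R. (2024). Linear equations with monomial constraints and decision problems in abelian-by-cyclic groups. arXiv:2406.08480.
- Jerad, S., Svete, A., Li, J., and Cotterell, R. (2026). Disentangling the expressivity of RoPE. arXiv:2608.11909.
- Kosaraju, S. R. (1982). Decidability of reachability in vector addition systems. *STOC*.
- Macintyre, A., and Sontag, E. (1993). Finiteness results for sigmoidal "neural" networks. *STOC*.
- Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Parikh, R. (1966). On context-free languages. *Journal of the ACM* 13.
- Place, T., Ramanathan, V., and Weil, P. (2018). Covering and separation for logical fragments with modular predicates. arXiv:1804.08883.
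- Rojas Collins, E., Köcher, C., and Zetzsche, G. (2024). The complexity of separability for semilinear sets and Parikh automata. arXiv:2410.00548.
- Sälzer, M., Köcher, C., Kozachinskiy, A., Zetzsche, G., and Lin, A. W. (2025). The counting power of transformers. arXiv:2505.11199.
- Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS* 9.
- Yang, A., Cadilhac, M., and Chiang, D. (2025). Knee-deep in C-RASP: a transformer depth hierarchy. *NeurIPS*.
- Yang, A., Bergsträßer, P., Zetzsche, G., Chiang, D., and Lin, A. W. (2026). Length generalization bounds for transformers. arXiv:2603.02238.
- Zetzsche, G. (2018). PTL-separability and closures for WQOs on words. arXiv:1802.07397.

## A Proof of Theorem 1

### A.1 Each of (1), (2), (3) implies (4)

In each case the accepted language is $\Psi_m^{-1}(S)$ for a set $S$ definable in $\mathbb R_{\exp}$. For a sentence, $S$ is polyhedral.

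For a classifier, we argue by induction on layers. Positions with the same letter and residue have the same activation, and this activation and the one at CLS are definable functions of the profile. Indeed, each sum in (1) consists of one term for CLS and one term for each class $(a,r)$, the latter multiplied by $\Psi_m(w)_{a,r}$. All other operations are definable. This includes rounding, which is a step function with finitely many steps.

If the task is solved and the profiles alternate, then the definable set $\{t\in\mathbb R:\alpha+tg\in S\}$ contains $K\mathbb N$ and avoids $K\mathbb N+1$. This contradicts Wilkie's theorem.

### A.2 (4) implies (2) and (1)

By Parikh's theorem and Section 3.2, it suffices to separate two non-alternating semilinear sets by a polyhedral set. If $S_{ij}$ separates the $i$-th linear piece of the first set from the $j$-th piece of the second, then $\bigcup_i\bigcap_jS_{ij}$ separates the sets. So let $A=a+\mathbb NP$ and $B=b+\mathbb NP'$. Working over $\mathbb Q$, put
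$$C=\operatorname{cone}P\cap\operatorname{cone}P',\qquad W=C-C.$$
Then $W$ is a subspace, and every element of $C$ has a positive integer multiple in $\mathbb NP\cap\mathbb NP'$.

First, no coset of $W$ meets both $A$ and $B$. Suppose that $\alpha\in A$, $\beta\in B$ and $\beta-\alpha=c-c'$ with $c,c'\in C$. Choose $J\ge1$ with $Jc'\in\mathbb NP'$. Then
$$g=\beta-\alpha+Jc'=c+(J-1)c'$$
is an integer vector in $C$, and $\alpha+g\in B$. Any $K\ge1$ with $Kg\in\mathbb NP\cap\mathbb NP'$ now witnesses alternation.

Let $\bar A=a+\operatorname{cone}P$ and $\bar B=b+\operatorname{cone}P'$. The polyhedron $\bar A\cap\bar B$ is either empty or the sum of a polytope and $C$. An integer matrix with kernel $W$ is therefore bounded on it. Hence $B\cap\bar A$ meets only finitely many cosets of $W$. Deleting these cosets from $\bar A$ leaves a polyhedral set that contains $A$ and avoids $B$.

### A.3 (2) implies (3)

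Write the polyhedral set as a Boolean combination of inequalities
$$c_0+\sum_{a,r}c_{a,r}\Psi_m(w)_{a,r}\ge0$$
with integer coefficients. Use one-hot word embeddings and, in separate coordinates, the frequency $1/m$. Take $s$ large enough that the $m$ rounded positional vectors are distinct.

With enough integer bits, an FFN computes any integer-valued function on a finite set of vectors over $2^{-s}\mathbb Z$ without rounding. To see this, take a linear form with coefficients in $2^s\mathbb Z$ that is injective on the set. Its values can be tested using
$$\operatorname{ReLU}(t+1)-2\operatorname{ReLU}(t)+\operatorname{ReLU}(t-1),$$
which on integers is the indicator of $t=0$.

The first attention sublayer outputs zero. For each inequality, the first FFN writes $c_{a,r}$ at positions of class $(a,r)$ and $c_0$ at CLS. The second attention sublayer averages these values uniformly. After rounding down, the average is nonnegative iff the inequality holds. The second FFN evaluates the Boolean combination and passes $\pm1$ to the output unit. ∎

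## B Proof of Lemma 7

### B.1 A certificate implies unsolvability

Fix $m$ and take $x,c$ from (C4). Let $h$ be the lift to $C_{dm}$ of the pump in (C3), scaled to be integral, and let $h^\pm$ be its restrictions to the two sides. It vanishes on the lifts of bridges, since bridges lie on no cycle.

Replace $x$ by $x+Jh^++2Jh^-$ and $c$ by $c+Jh$. This preserves (C4). For a large integer $J$, both weightings become positive on all lifted block edges. Choose $K\ge1$ with $Kc$ integral.

The lift of a block with edges is strongly connected, because the closed walk in (C2) connects all the lifts of one state. For $j\in\mathbb N$, the restriction of $x+jKc$ to this lift is a positive integer unit flow from an entry state to an exit state. By Euler's theorem it counts the edges of a walk. For a block without edges, conservation forces the entry and exit states to coincide.

Thus $x+jKc$ counts the edges of a pair of accepting runs. Put $\alpha=\Psi^+(x)$ and $g=\Psi^+(c)=\Psi^-(x)-\alpha$, which is a nonnegative integer vector. The two strings read have profiles $\alpha+jKg$ and $\alpha+(jK+1)g$. By (C1) and Theorem 1, the task is not solvable with period $dm$, and hence not with period $m$.

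### B.2 Unsolvability implies a certificate

Let $N$ be a pair of automata for the task, with $s$ states in total.

**Step 1: a witness for each period.** For each $n$, the profiles modulo $n!$ alternate. Let $x_j$ count the edges in $N_{n!}$ of a pair of accepting runs with profiles $\alpha+jKg$ and $\alpha+(jK+1)g$.

By Dickson's lemma, there are $j<j'$ such that $x_j\le x_{j'}$ and the runs end in the same states of $N_{n!}$. Let $\rho^n$ be the pair of runs for $j'$, and put
$$x^n=x_{j'},\qquad c^n=\frac{x_{j'}-x_j}{(j'-j)K}.$$
Then $c^n$ is a pump supported on edges used by $\rho^n$, and
$$\Psi^-(x^n)-\Psi^+(x^n)=\Psi^+(c^n).\tag{5}$$

By a diagonal argument, restrict to an infinite set of $n$ along which, for every $d$, the set of states of $N_d$ visited by $\rho^n$ is eventually constant. Call this set $V_d$. If $d\mid d'$, then $V_{d'}$ projects onto $V_d$.

**Step 2: choosing $d$.** Call a pump on $N_d$ *attached* if every component of its support meets $V_d$. Sums of attached pumps are attached, so there is a largest support of an attached pump. Call this subgraph $F_d$. Projections of attached pumps are attached, so $F_{d'}$ projects into $F_d$ whenever $d\mid d'$.

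Choose $d_0$ to minimize the number of grade-0 states in $F_{d_0}$. Put $d=d_0\cdot s!$, and let $F'$ be the preimage of $F_{d_0}$ in $N_d$. Then $F'$ is the support of a pump, contains $F_d$, and has as many grade-0 states as $F_{d_0}$.

Each component of $F'$ contains a cycle, and hence a grade-0 state. A component that missed $V_d$ would be disjoint from $F_d$, contradicting the choice of $d_0$. So the lifted pump is attached, and $F'=F_d$.

Each component of $F_{d_0}$ contains a simple cycle. Its length is $d_0l$ with $1\le l\le s$, because it passes through $l$ distinct grade-0 states. Every component of $F_d$ above it contains a lift of a state of this cycle. Traversing the cycle $s!/l$ times from that lift gives a closed walk of length $d$.

**Step 3: the other edges are used boundedly often.** Take $n$ large, project $x^n$ and $c^n$ to $N_d$, and pass to a subsequence on which the final states are fixed. Add to $x^n$ the $+$ side of $c^n$. The result has these properties:

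- it is nonnegative;
- it is balanced, by (5);
- on each side it is a unit flow between the fixed endpoints;
- it is supported on edges with both ends in $V_d$.

The weightings with these properties form a rational polyhedron whose recession cone consists of attached pumps. Every coordinate outside $F_d$ is therefore bounded on this polyhedron.

So $\rho^n$ uses edges outside $F_d$ a bounded number of times. Pass to a subsequence on which each side uses a fixed sequence of such edges.

**Step 4: the chains.** Take copies of these edges as the bridges. Before, between and after them, a run stays in one component of $F_d$ or at a single state outside $F_d$. Take a fresh copy of that component or state as the corresponding block. Use the endpoints of the runs as the initial and accepting states. This gives a $d$-graded pair of chains $C$.

Accepting runs of $C$ map to accepting runs of $N_d$, which gives (C1). Step 2 gives (C2).

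Every component of $F_d$ meets $V_d$, so it has at least one copy in $C$. Dividing a pump with support $F_d$ equally among the copies of each component gives (C3).

For (C4), fix $m$ and take a large $n$ in the subsequence with $dm\mid n!$. The runs $\rho^n$ are accepting runs of $C$. Let $x$ count their edges in $C_{dm}$. The projection of $c^n$ to $N_d$ is attached, so its projection to $N_{dm}$ is supported above $F_d$. Transfer the part above each component to the lift of one copy of that component, and call the result $c$. By (5), $x$ and $c$ satisfy (C4). ∎

## C Proof of Proposition 8

### C.1 Profinite exponents

Let $\hat{\mathbb Z}=\varprojlim\mathbb Z_m$ and $I_m=(m,z^m-1)\subseteq R$. Each $I_m$ has finite index, and every ideal of finite index contains some $I_m$.

For $\tau_i\in\hat{\mathbb Z}$, the expression $\sum_iz^{\tau_i}b_i$ has a well-defined value in each $A/(z^m-1)A$. Say that it *vanishes in $A$* if all these values are zero. We record three facts.

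**(i)** *The expression vanishes in $A$ iff it is zero in every $A/I_mA$.* The group $A/(z^m-1)A$ is finitely generated abelian, so an element of it that is divisible by every multiple of $m$ is zero.

**(ii)** *The equation is locally solvable iff the expression vanishes in $A$ for some $\tau_i\in\hat{\mathbb Z}$. For this, it suffices to have integer solutions in every $A/I_mA$.* The solution sets for $m=1!,2!,\dots$ are nested and closed in the compact space $\hat{\mathbb Z}^k$. Now apply (i).

**(iii)** *If the $b_i$ lie in a submodule $B$, then vanishing in $A$ implies vanishing in $B$.* Given $m$, the Artin–Rees lemma provides $r$ with $I_m^rA\cap B\subseteq I_mB$. The ideal $I_m^r$ has finite index, so it contains some $I_{m'}$ with $m\mid m'$. For integers $t_i\equiv\tau_i\pmod{m'}$, we get $\sum_iz^{t_i}b_i\in I_{m'}A\cap B\subseteq I_mB$. Now apply (i).

### C.2 Only roots of unity allow distant terms to cancel

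**Lemma 10.** *Let $\theta_1,\dots,\theta_l\in\hat{\mathbb Z}$ be pairwise incongruent modulo $\mathbb Z$. If $\sum_jz^{\theta_j}c_j$ vanishes in $A$, then there are $M,r\ge1$ with $(z^M-1)^rc_j=0$ for all $j$.*

*Proof.* Suppose not, and let $B=\sum_jRc_j$.

*Reduction to a domain.* Any product of polynomials of the form $z^M-1$ divides a power of one such polynomial. So the annihilator of $B$ contains no such product. Enlarge the annihilator to an ideal $\mathfrak p$ that is maximal with this property. Then $\mathfrak p$ is prime. It is nonzero, because the ideal $(2)$ also contains no such product.

Let $D=R/\mathfrak p$, let $K$ be its fraction field, and let $\lambda$ be the image of $z$, which has infinite order. Since proper quotients of $\mathbb F_p[z,z^{-1}]$ are finite, either $D=\mathbb F_p[z,z^{-1}]$, or $D=\mathbb Z[\lambda,\lambda^{-1}]$ with $\lambda$ an algebraic number. In both cases $K$ is a global field.

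As $\mathfrak p$ contains the annihilator of $B$, Nakayama's lemma gives $B\otimes_RK\ne0$. Taking a nonzero linear functional and clearing denominators gives a nonzero $R$-linear map $B\to D$. Apply (iii), apply this map, and discard the zero terms. We may thus assume that $A=D$, that $l\ge1$, and that all $c_j\ne0$.

*Absolute values.* Normalize the absolute values of $K$ to satisfy the product formula. Let $S$ be the finite set of places $v$ that are archimedean or have $|\lambda|_v\ne1$. Put
$$\|a\|=\prod_{v\in S}|a|_v,\qquad H=\prod_{v\in S}\max(1,|\lambda|_v).$$
Elements of $D$ have absolute value at most 1 outside $S$, so $\|a\|\ge1$ for all nonzero $a\in D$. Some place $v_0$ has $|\lambda|_{v_0}>1$. For number fields this is Kronecker's theorem, and for $\mathbb F_p(z)$ we take the place at infinity. Hence $H>1$.

*An upper bound on $\|\lambda^m-1\|$.* Choose $\Delta$ so large that $\sum_j\lambda^{t_j}c_j\ne0$ whenever the integers $t_j$ are pairwise more than $\Delta$ apart. This is possible because the term with the largest exponent then dominates at $v_0$. By hypothesis, there is $m_0$ such that no difference $\theta_i-\theta_j$ with $i\ne j$ is congruent modulo $m_0$ to an integer in $[-\Delta,\Delta]$.

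Let $m$ be a multiple of $m_0$. On the cycle $\mathbb Z_m$, the residues of the $\theta_j$ are more than $\Delta$ apart and leave a gap of length at least $m/l$. Cut the cycle at that gap and divide by a power of $\lambda$. We obtain integers $0\le t_j\le m(1-1/l)$ with
$$0\ne\sum_j\lambda^{t_j}c_j\in(\lambda^m-1)D.$$
Therefore, for a constant $C$ independent of $m$,
$$\|\lambda^m-1\|\le\Bigl\|\sum_j\lambda^{t_j}c_j\Bigr\|\le C\,H^{m(1-1/l)}.\tag{6}$$

*A lower bound.* At a place with $|\lambda|_v\ne1$, the ratio $|\lambda^m-1|_v/\max(1,|\lambda|_v)^m$ tends to 1.

At an archimedean place with $|\lambda|_v=1$, the powers of $\lambda^{m_0}$ are equidistributed on the unit circle. So the density of multiples $m$ of $m_0$ with $|\lambda^m-1|_v<\eta$ tends to 0 with $\eta$. For a small fixed $\eta>0$, infinitely many multiples of $m_0$ avoid this inequality at all such places.

Along these $m$ we have $\|\lambda^m-1\|\ge C'H^m$ for some $C'>0$, which contradicts (6). ∎

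### C.3 The decision procedure

For fixed $m$, there are finitely many choices of the $t_i$ modulo $m$, and each can be tested by integer linear algebra. So failure of local solvability is semidecidable. We show that local solvability is semidecidable too.

A *witness* consists of the following data.

- A partition of the indices into classes, and integers $s_i$. Put $c_j=\sum_{i\text{ in class }j}z^{s_i}b_i$.
- Integers $M,r\ge1$ with $(z^M-1)^rc_j=0$ in $A$ for all $j$.
- A finite list of $\mathbb Z$-linear relations that hold in $A$ among the elements $e_{jhu}=z^u(z^M-1)^hc_j$, for $0\le h<r$ and $0\le u<M$.

Let $G$ be the abstract abelian group with generators $e_{jhu}$ and the listed relations. We require that for every $m$ there are integers $\sigma_j$ with
$$\sum_j\sum_{h<r}\binom{\sigma_j}{h}e_{jh0}\in mG.\tag{7}$$

**Witnesses can be enumerated.** Equalities in $A$ are verified by searching through combinations of its defining relations. With integer unknowns for the multipliers of the listed relations, (7) is a system of congruences $f\equiv0\pmod m$, where each $f$ is integer-valued and $r!\,f$ has integer coefficients. Since $f\equiv0\pmod m$ iff $r!\,f\equiv0\pmod{r!\,m}$, Ax's theorem decides whether (7) has a solution for every $m$.

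**A witness implies local solvability.** The operator $z^M-1$ is nilpotent on $Rc_j$, so the binomial expansion gives
$$z^{M\sigma}c_j=\sum_{h<r}\binom\sigma he_{jh0}\qquad(\sigma\in\mathbb Z).\tag{8}$$
Map (7) into $A$, and put $t_i=M\sigma_j+s_i$ for $i$ in class $j$. Then $\sum_iz^{t_i}b_i\in mA\subseteq I_mA$, and (ii) applies.

**Local solvability implies a witness.** Take $\tau_i$ from (ii), and partition the indices by the class of $\tau_i$ modulo $\mathbb Z$. For $i$ in class $j$, write $\tau_i=\theta_j+s_i$ with $s_i\in\mathbb Z$. Then $\sum_jz^{\theta_j}c_j$ vanishes in $A$, and Lemma 10 provides $M$ and $r$.

Since $\hat{\mathbb Z}=M\hat{\mathbb Z}+\mathbb Z$, we may shift each $\theta_j$ by an integer so that $\theta_j\in M\hat{\mathbb Z}$, adjusting the $s_i$ accordingly. This only multiplies each $c_j$ by a power of $z$.

The elements $e_{jhu}$ generate $B=\sum_jRc_j$ as an abelian group. List a finite generating set of all their relations, so that $G=B$. By (iii), the sum $\sum_jz^{\theta_j}c_j$ vanishes in $B$.

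For each $m$, the module $B/mB$ is finite, so it is annihilated by some $z^{m'}-1$. Choose integers $\sigma_j$ with $M\sigma_j\equiv\theta_j\pmod{m'}$. Then $\sum_jz^{M\sigma_j}c_j\in mB$, which by (8) is (7). ∎
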